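\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{conjecture}{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\LD}{L_{\mathcal{D}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Computational Price of Heavy Tails in\\ High Dimensional Differentially Private Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

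\begin{document}
\maketitle

\begin{abstract}
Hu, Ni, Xiao and Wang studied how to learn an $s$-sparse parameter privately from $n\ll d$ heavy-tailed samples. They left open a gap of $\sqrt{s}$ between their upper and lower bounds. In this paper we show that, when the coordinates have independent tails, a gap of this kind is forced by computation, and we determine its size for the standard notions of privacy. With finite variances, constant privacy parameters and unlimited time, squared error $\tilde O(\frac sn)$ is attainable even under pure privacy. In the first part we give a polynomial-time algorithm with error $\tilde O(\frac{s^{5/4}}{n})$ under zero-concentrated differential privacy (zCDP), $\tilde O(\frac{s^{3/2}}{n})$ under pure privacy, and $\tilde O(\frac{s}{n}\sqrt{\min\{s,\log(1/\delta)\}})$ under $(\epsilon,\delta)$-privacy. It extends to moments of any order $p>1$ and to sparse stochastic convex optimization. In the second part we show that none of these exponents can be improved in polynomial time, even with constant success probability, unless one can detect a planted non-expanding set in an unbalanced random bipartite graph. We prove an unconditional low-degree lower bound for that problem. Under zCDP the gap needs both privacy and heavy tails. It is absent without privacy, it is present for every $p<3$, and it disappears at $p=3$.
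\end{abstract}

\section{Introduction}

Sensitive datasets in genomics, medicine and finance often have more features than records, and their entries often have heavy tails. Differential Privacy (DP) \cite{dwork2006} is the standard way to protect such records. Private estimation and Differentially Private Stochastic Convex Optimization (DP-SCO) are well understood when only one of the two difficulties is present. For light-tailed data, sparsity reduces the dependence on the dimension $d$ to a logarithm \cite{talwar2015,cai2021}. For heavy-tailed data in low dimension, nearly optimal rates are known and are attained in polynomial time \cite{kamath2020,hkm2022,asi2024,lowy2026}.

However, much less is known when both difficulties occur together. Hu et al.\ \cite{hu2022} were the first to study this case. For an $s$-sparse parameter and gradients with bounded coordinate-wise second moments, they gave an $(\epsilon,\delta)$-DP algorithm with excess risk $\tilde O(\frac{s^{3/2}\sqrt{\log(1/\delta)}}{n\epsilon})$. They proved a lower bound of $\Omega(\frac{\min\{s\log d,\log(1/\delta)\}}{n\epsilon})$ for sparse mean estimation, and asked whether the upper bound can be improved.

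For independent coordinates, and more generally for bounded covariance, an exponential-time estimator attains $\tilde O(\frac{s}{n\epsilon})$ with $\delta=0$ \cite{gh2022}. So in this case the question is about efficient algorithms: \emph{how much accuracy do heavy tails cost a private algorithm that runs in polynomial time?} In this paper we show that the answer depends on the notion of privacy, as summarized in Table \ref{tab:main}. Our contributions are as follows.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Privacy & Method of \cite{hu2022} & Unlimited time & Polynomial time (this paper)\\
\midrule
$\rho$-zCDP & $s^{3/2}/n$ & $s/n$ & $s^{5/4}/n$\\
$(\epsilon,\delta)$-DP & $s^{3/2}\sqrt{\log(1/\delta)}/n$ & $s/n$ & $s\sqrt{\min\{s,\log(1/\delta)\}}/n$\\
$\epsilon$-DP & $s^2/n$ & $s/n$ & $s^{3/2}/n$\\
\bottomrule
\end{tabular}
\caption{Squared error for an $s$-sparse mean with independent coordinates of bounded second moment. Here $\epsilon,\rho$ are constants and logarithmic factors are omitted. The method of \cite{hu2022} is combined with the composition theorem of each notion. The last column is tight up to $s^{c}$, for every $c>0$, under Conjecture \ref{conj}.}
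\label{tab:main}
\end{table}

\begin{enumerate}
\item We first give a polynomial-time estimator that attains the last column of Table \ref{tab:main} (Theorems \ref{thm:privacy} and \ref{thm:utility}). It is private on all inputs. It is accurate whenever the covariance is bounded and the coordinates are dominated by independent random variables. It also handles independent coordinates with only a moment of order $p\in(1,2)$, a case raised in \cite{hu2022}. We obtain the same rates for sparse DP-SCO (Theorem \ref{thm:sco}).

\item We then prove matching lower bounds for product distributions (Theorem \ref{thm:lower}). They hold at constant success probability. They are conditional on the hardness of one planted problem (Conjecture \ref{conj}), for which we prove a low-degree lower bound (Theorem \ref{thm:lowdeg}).

\item Together these results give the polynomial-time rate under zCDP for every moment order $p>1$ (Corollary \ref{cor:tight}), namely
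\[
\frac sn+s\Big(\frac{s^{1/4}}{n}\Big)^{2-2/p}.
\]
Without a time limit, the factor $s^{1/4}$ is replaced by $1$. Thus there is a computational gap exactly when $p<3$. To our knowledge, no estimation problem was previously known in which privacy and heavy tails are each computationally harmless but are hard in combination. The zCDP lower bound covers every algorithm whose privacy comes from composing Gaussian, Laplace and exponential mechanisms.
\end{enumerate}
The proofs are given in the Appendix.

\section{Related Work}

Private mean estimation under moment assumptions goes back to \cite{barber2014,kamath2020}, and DP-SCO with heavy tails to \cite{wang2020}. Under a covariance bound, \cite{hkm2022} attains the optimal dense rate $\tilde O(\frac d{n\epsilon})$ in polynomial time with pure DP. So our gaps have no analogue in the dense problem. If only coordinate-wise moments are bounded and the dependence is arbitrary, then \cite{klz2022} proves information-theoretic lower bounds of $\frac{d^{3/2}}{n\sqrt\rho}$ for zCDP and $\frac{d^2}{n\epsilon}$ for pure DP. Taking $d=s$ shows that some restriction on the dependence is needed to improve on \cite{hu2022} under these two notions. Sparse regression with heavy-tailed responses is studied in \cite{tian2025,chang2026}.

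For efficient sparse mean estimation under pure DP, the algorithms of \cite{gh2022,css2026} are analyzed for Gaussian data. The peeling algorithm of \cite{cai2021}, adapted to pure DP in \cite{gh2022}, uses about $s^{3/2}$ samples for such data. The Sum-of-Squares algorithms of \cite{gh2022,css2026} use about $s^2$. With only finite variances, clipping followed by peeling also needs $s^2$ samples. We reduce this to $s^{3/2}$ for independent tails.

On the hardness side, \cite{gh2022} observed that group privacy makes a private estimator robust if its failure probability is extremely small. Hardness of robust estimation \cite{bb2020} then transfers to it; see also \cite{cdmm2026}. That argument says nothing at constant success probability, and it does not involve the tails. We also combine group privacy with a planted problem. The difference is that we hide a whole packing, in the sense of \cite{ht2010,bs2016}, behind a few records. Our planted problem is the large-degree regime of the unbalanced expansion problem of \cite{abw2010} and of the hypergraph dense-versus-random problem of \cite{cdm2017}. Our evidence for its hardness uses the low-degree method \cite{hopkins2018}, with a conditioning step as in \cite{dmw2023}.

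Our algorithm uses several known ideas. It tests the data before releasing an estimate, as in \cite{dl2009}. It turns a one-sided guarantee into a two-sided one by subsampling and frequent abstention, as does the parity learner of \cite{klnrs2011}. It mixes in a uniform output to absorb very unlikely events, a standard device used also in \cite{css2026}. The test is a variant of the sparse PCA relaxation \cite{dgjl2007}, which was brought to robust sparse estimation by \cite{bdls2017}. The coarse-to-fine loop follows \cite{coinpress}.

\section{Preliminaries}

\paragraph{Notations:} We write $t_+=\max\{t,0\}$ and $\soft(t)=\mathrm{sign}(t)(|t|-4)_+$. The map $\clip_b$ projects each coordinate onto $[-b,b]$. For a matrix $V$, $\|V\|_1=\sum_{j,l}|V_{jl}|$. For a vector $w$ and $I\subseteq[d]$, $w_I$ agrees with $w$ on $I$ and is zero elsewhere. Throughout, $\epsilon,\rho\in(0,1]$, $\delta\in[0,1/e]$, and $\zeta$ is a failure probability. The notation $\tilde O$ hides powers of $\log(nd/\zeta)$. In statements about zCDP it also hides powers of $1/\rho$. It never hides $\log(1/\delta)$. Running times count operations on real numbers.

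\begin{definition}[Differential Privacy \cite{dwork2006,bs2016}]
Two datasets $D,D'$ of the same size are neighbors if they differ in one record. An algorithm $\cA$ is $(\epsilon,\delta)$-DP if $\Pr(\cA(D)\in E)\le e^\epsilon\Pr(\cA(D')\in E)+\delta$ for all neighbors and all events $E$. The case $\delta=0$ is called pure DP, or $\epsilon$-DP. The algorithm is $\rho$-zCDP if $\mathrm D_{1+\lambda}(\cA(D)\|\cA(D'))\le(1+\lambda)\rho$ for all neighbors and all $\lambda>0$, where $\mathrm D_{1+\lambda}(P\|Q)=\frac1\lambda\log\E_P[(dP/dQ)^\lambda]$.
\end{definition}

We will use the following standard facts.

\begin{lemma}[\cite{dr2014,bs2016}]\label{lem:facts}
\leavevmode
\begin{enumerate}
\item[(a)] An $\epsilon$-DP algorithm is $\frac{\epsilon^2}{2}$-zCDP. If $Q$ is a product of Laplace distributions of scale $1$ and $P$ is its shift by $h$, then $\mathrm D_{1+\lambda}(P\|Q)\le\sum_j\min\{|h_j|,\frac{1+\lambda}{2}h_j^2\}$.
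\item[(b)] For all $\lambda,l>0$ and all events $E$, $P(E)\le\exp(\mathrm D_{1+\lambda}(P\|Q)+l/\lambda)\,Q(E)+e^{-l}$.
\item[(c)] Let $D,D'$ differ in at most $m$ records. Then $(\epsilon,\delta)$-DP gives $\Pr(\cA(D)\in E)\le e^{\epsilon m}(\Pr(\cA(D')\in E)+m\delta)$, and $\rho$-zCDP gives $\mathrm D_2(\cA(D)\|\cA(D'))\le2\rho m^2$.
\item[(d)] Both notions are preserved by post-processing, and by running adaptively chosen private algorithms on disjoint, predetermined parts of the data.
\end{enumerate}
\end{lemma}

\begin{lemma}[Bernstein's inequality]\label{lem:bern}
Let $X_i$ be independent with $|X_i-\E X_i|\le b$ and $\sum_i\Var X_i\le\sigma^2$. With probability at least $1-2e^{-H}$, we have $|\sum_i(X_i-\E X_i)|\le\sqrt{2\sigma^2H}+bH$. If $X_i\in[0,b]$, then with the same probability $\sum_iX_i\le2\sum_i\E X_i+2bH$.
\end{lemma}

\section{Efficient Private Sparse Estimation with Heavy-tailed Data}

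\subsection{Private Heavy-tailed Sparse Mean Estimation}

In this section we observe $n$ i.i.d.\ copies of a vector $x\in\R^d$ with mean $\mu$. As in \cite{hu2022} we bound raw moments and take the bound to be known. We normalize it to $1$.

\begin{assumption}\label{ass:tail}
For some $p>1$ there are independent random variables $\xi_1,\dots,\xi_d$ with $|x_j|\le\xi_j$ and $\E\xi_j^p\le1$. If $p\ge2$, we assume $\Cov(x)\preceq I$. If $p<2$, we assume that the coordinates of $x$ are independent. We write $\bar p=\min\{p,2\}$.
\end{assumption}

Every product distribution with $\E|x_j|^p\le1$ satisfies Assumption \ref{ass:tail}. For $p\ge2$, so does $r\cdot x'$, where $x'$ is such a vector with mean zero and $r\in[-1,1]$ depends on $x'$ arbitrarily. This covers the gradients of Lipschitz generalized linear losses with independent features.

We first record the benchmark without a time limit. It follows from median-of-means and the exponential mechanism. The case $p=2$ is due to \cite{gh2022}.

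\begin{theorem}\label{thm:stat}
Suppose Assumption \ref{ass:tail} holds, $\mu$ is $s$-sparse and $n\ge\tilde O(s/\epsilon)$. Then there is an exponential-time $\epsilon$-DP (hence $\frac{\epsilon^2}2$-zCDP) estimator $\theta$ with $\|\theta-\mu\|_2^2\le\tilde O(s(n\epsilon)^{-(2-2/\bar p)})$ with probability at least $1-\zeta$.
\end{theorem}

For constant $\epsilon$ this is the non-private rate. Without privacy it is attained efficiently by thresholding the coordinate-wise median-of-means.

Our efficient method has three steps.

\noindent\textbf{Clipping and Thresholding.} We rescale the records and clip their entries to $[-\frac1k,\frac1k]$. This gives a multiset $Y$ of vectors with sum $S(Y)$. A larger $k$ causes more bias, so we want $k$ to be small. We soft-threshold $S(Y)$ and add Laplace noise. A record $y$ then affects the result only through the coordinates with $|S_j(Y)|\ge3$. We measure its effect by its \emph{load} $\sum_{j:|S_j(Y)|\ge3}c(y_j)$, where the cost function $c$ depends on the privacy notion. Bounding the load in the worst case forces $k\ge\sqrt s$, which leads to the rate of \cite{hu2022}. On typical data all loads are much smaller.

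\noindent\textbf{Testing.} We would like to abstain if some record has load at least $1$. This test is unstable, because additional records can push coordinates below the threshold and so conceal a large load. We therefore test a relaxation that accounts for such records. Given $\Gamma\ge2$, let $\mathcal K(y)$ be the convex set of triples $(u,a,V)\in\R^d\times\R^d\times\R^{d\times d}$ with
\begin{equation}\label{eq:K}
|u_j|\le a_j\le\Gamma c(y_j),\quad \|a\|_1\le\Gamma,\quad V\succeq uu^T,\quad \tr V\le\Gamma c(\tfrac1k)\|a\|_1,\quad\|V\|_1\le\Gamma\|a\|_1 .
\end{equation}
Let $\Phi(\emptyset)=0$, and otherwise define
\begin{equation}\label{eq:Phi}
\Phi(Y)=\max_{y\in Y}\ \max_{(u,a,V)\in\mathcal K(y)}\ \sum_{y'\in Y}\Big(\langle u,y'\rangle+\tfrac14\,y'^TVy'\Big)-2\|a\|_1 .
\end{equation}
Computing $\Phi$ takes one semidefinite program per record.\footnote{We treat these programs as solved exactly. An upper estimate of $\Phi$ within $\frac14$ suffices, after decreasing $q$ by a constant factor.} We will show that $\Phi\ge\Gamma$ if some load is at least $1$. Since $t+t^2/4\ge-1$, adding a record lowers $\Phi$ by at most $1$. On typical data the quadratic term is harmless once $k^2$ exceeds $\Gamma$ by a polylogarithmic factor.

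\noindent\textbf{Subsampling and Mixing.} Adding a record may still raise $\Phi$ sharply. Subsampling takes care of this direction. The probability of releasing decays exponentially in $\Phi$ for $(\epsilon,\delta)$-DP, and like a Gaussian for zCDP. It only has to fall to $\delta$, or to $e^{-\tilde O(s)}$, at which point a uniformly random output covers the leakage. So it suffices to take $\Gamma\approx\min\{s,\log\frac1\delta\}$ in the first case and $\Gamma\approx\sqrt s$ in the second. With $k\approx\sqrt\Gamma$ we obtain Table \ref{tab:main}.

We now fix the parameters. Let $C_0,C_1,C$ be sufficiently large absolute constants, and put
\[
H=\lceil C_0\log(2nd/\zeta)\rceil,\quad M=3sH,\quad L=\min\{M,\log\tfrac1\delta\},\quad n_0=\lfloor n/(8H^2)\rfloor,\quad N=qn_0 .
\]
The remaining parameters depend on the privacy notion:
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $(\epsilon,\delta)$-DP, $\delta\ge0$ & $\rho$-zCDP\\
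\midrule
sampling rate $q$ & $\epsilon/25$ & $\sqrt\rho/C_1$\\
range $\Gamma$ & $2L$ & $2\sqrt M/q$\\
cost $c(t)$ & $\min\{|t|,Lt^2\}$ & $t^2/q^2$\\
penalty $g(\phi)$ & $(\phi-\Gamma/2)_+$ & $q^2(\phi-\Gamma/2)_+^2$\\
clipping parameter $k$ & $CH^3\sqrt L$ & $CH^3s^{1/4}/q^2$\\
variance level $v$ & $1/k$ & $1/(CH)$\\
minimum size $N_0$ & $sk$ & $CH^3s/q^2$\\
\bottomrule
\end{tabular}
\end{center}
Let $\cZ$ be the set of $s$-sparse vectors in $\{-8H,\dots,8H\}^d$. Then $|\cZ|\le(d(16H+1))^s\le e^{2sH}$, so $|\cZ|e^{-M}\le e^{-H}$. Algorithm \ref{alg:gate} performs the three steps at one scale $\Delta$, and Algorithm \ref{alg:mean} repeats them at decreasing scales.

\begin{algorithm}[h]
\caption{Tested Thresholding}\label{alg:gate}
\begin{algorithmic}[1]
\State {\bfseries Input:} $n_0$ records, center $\theta\in[-1,1]^d$, scale $\Delta>0$.
\State Keep each record independently with probability $q$. Let $Y$ consist of the vectors $\clip_{1/k}(\frac{x-\theta}{N\Delta})$ for the kept records $x$.
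\State For $j\in[d]$ let $\tilde z_j=\soft(S_j(Y))+\mathrm{Lap}(1)$. Let $z_j$ be the integer nearest to $\tilde z_j$ if $|\tilde z_j|>H$, and $0$ otherwise. If $z\notin\cZ$, set $z=0$.
\State \Return $z$ with probability $\frac14e^{-g(\Phi(Y))}$, a uniform element of $\cZ$ with probability $\frac14|\cZ|e^{-M}$, and $\bot$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Efficient Heavy-tailed Private Sparse Mean}\label{alg:mean}
\begin{algorithmic}[1]
\State {\bfseries Input:} $n$ records, sparsity $s$, target scale $\Delta_*\ge\frac1n$, privacy parameters, failure probability $\zeta$.
\State Split the data into $8H^2$ parts of size $n_0$. Set $\theta=0$. Let $t_0\ge0$ be the least integer with $2^{t_0}\Delta_*\ge1$.
\For{$t=t_0,t_0-1,\dots,0$}
\State Run Algorithm \ref{alg:gate} with center $\theta$ and scale $\Delta=2^t\Delta_*$ on each of $4H$ unused parts.
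\State If some output is not $\bot$, let $z$ be the first such output and set $\theta\leftarrow\clip_1(\theta+\Delta z)$.
\EndFor
\State \Return $\theta$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:privacy}
Algorithm \ref{alg:mean} runs in polynomial time. It is $(\epsilon,\delta)$-DP with the first choice of parameters, including when $\delta=0$. It is $\rho$-zCDP with the second choice.
\end{theorem}

\begin{theorem}\label{thm:utility}
Suppose Assumption \ref{ass:tail} holds, $N\ge N_0$, and
\begin{equation}\label{eq:Delta0}
\Delta_*\ge\Delta_0:=8\Big(\frac kN\Big)^{1-1/p}+\mathbf 1\{p\ge2\}\frac{2}{\sqrt{vN}} .
\end{equation}
Suppose also that $J=\{j:|\mu_j|>\Delta_*\}$ has at most $s$ elements. Then with probability at least $1-\zeta$ the output of Algorithm \ref{alg:mean} satisfies $\supp(\theta)\subseteq J$ and $\|\theta-\mu\|_\infty\le3H\Delta_*$.
\end{theorem}

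For an $s$-sparse mean we may take $\Delta_*=\Delta_0$, which gives $\|\theta-\mu\|_2^2\le9H^2s\Delta_0^2$. Substituting the parameters yields the following.

\begin{corollary}\label{cor:upper}
Suppose Assumption \ref{ass:tail} holds and $\mu$ is $s$-sparse. Then with probability at least $1-\zeta$ we have $\|\theta-\mu\|_2^2\le\tilde O(\mathcal R(s,n))$, where
\begin{equation}\label{eq:rate}
\mathcal R(s,n)=\begin{cases}
\dfrac sn+s\Big(\dfrac{s^{1/4}}{n}\Big)^{2-2/p} & \text{under $\rho$-zCDP, if } n\ge\tilde O(s),\\[3mm]
s\Big(\dfrac{\sqrt{s_\delta}}{n\epsilon}\Big)^{2-2/\bar p} & \text{under $(\epsilon,\delta)$-DP, if } n\ge\tilde O(s\sqrt{s_\delta}/\epsilon),
\end{cases}
\end{equation}
and $s_\delta=\min\{s,\log\frac1\delta\}$.
\end{corollary}

\begin{remark}
For $p=2$, the second bound is smaller than that of \cite{hu2022} by a factor of at least $\sqrt s$, for every $\delta$ and up to logarithms. The price is the restriction on dependence in Assumption \ref{ass:tail}.
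\end{remark}

\subsection{Extending to Sparse Learning}

Theorem \ref{thm:utility} only requires that few coordinates of the mean are large. So it can supply the gradients for iterative hard thresholding \cite{jain2014}. Let $\LD(w)=\E\,\ell(w,z)+\frac\beta2\|w\|_2^2$ be the population risk, where $\beta\ge0$ is known.

\begin{assumption}\label{ass:sco}
The function $\LD$ is convex and $\gamma$-smooth. It has an $s^*$-sparse minimizer $w^*$ over $\R^d$ with $\|w^*\|_2\le1$. It is $\alpha$-strongly convex on every coordinate subspace of dimension at most $3s$, where $\kappa=\gamma/\alpha$ and $s=\lceil65\kappa^2s^*\rceil$. For a known $\sigma$ and every $s$-sparse $w$, the vector $\nabla\ell(w,z)$ has mean $\nabla\LD(w)-\beta w$, and $\nabla\ell(w,z)/\sigma$ satisfies Assumption \ref{ass:tail}.
\end{assumption}

For example, take $\ell_2$-regularized logistic regression with independent centered features of variance at most $\sigma^2$. If the label depends on only $s^*$ features and $\|w^*\|_2\le1$, then the assumption holds with $p=2$.

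\begin{algorithm}[h]
\caption{Efficient Heavy-tailed Private Sparse Optimization}\label{alg:sco}
\begin{algorithmic}[1]
\State Split the data into $T=\lceil4\kappa\log n\rceil$ equal parts. Let $H$ be the parameter of Algorithm \ref{alg:mean} for one part and failure probability $\zeta/T$. Let $\Delta_0$ be given by (\ref{eq:Delta0}) for sparsity $s'=\lceil s+1728\kappa^2H^2s\rceil$.
\State Set $w^0=0$ and $r_{\min}=24H\sqrt{3s}\,\sigma\Delta_0/\alpha$.
\For{$t=0,\dots,T-1$}
\State Let $r_t=\max\{(1-\frac1{4\kappa})^t,r_{\min}\}$.
\State Run Algorithm \ref{alg:mean} on the vectors $\nabla\ell(w^t,z)/\sigma$ of an unused part, with sparsity $s'$ and $\Delta_*=\Delta_0r_t/r_{\min}$. Call the output $\theta^t$.
\State Let $w^{t+1}$ keep the $s$ entries of largest magnitude of $w^t-\frac1\gamma(\sigma\theta^t+\beta w^t)$.
\EndFor
\State \Return $w^T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sco}
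Algorithm \ref{alg:sco} has the same privacy guarantee as Algorithm \ref{alg:mean}. Suppose Assumption \ref{ass:sco} holds, and $n$ is as large as (\ref{eq:rate}) requires for sparsity $s^*$. Then with probability at least $1-\zeta$,
\[
\LD(w^T)-\LD(w^*)\le\tilde O\Big(\frac{\sigma^2}{\alpha}\,\mathcal R(s^*,n)\Big)+\frac{\gamma}{2n^2}.
\]
Here $\tilde O$ also hides powers of $\kappa$, both in the bound and in the requirement on $n$.
\end{theorem}

\section{Computational Lower Bounds}

In the previous section we needed $k^2\gtrsim\Gamma$. We now show that this is a birthday bound which efficient algorithms cannot avoid. Suppose each coordinate has about $k$ large entries, and that the large negative entries of many coordinates all lie in the same $m$ records. If $k^2\ll m$, two of these coordinates rarely share a record, and the coincidence is hard to see. The following problem isolates this situation.

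\begin{definition}[Planted non-expanding set]\label{def:planted}
An instance consists of $d$ lists $A_1,\dots,A_d\in[n]^k$. Under the null law $\mathbb Q$, all entries are independent and uniform. Under the planted law $\mathbb P$, we draw a uniform function $\varphi:[m]\to[n]$ and a uniform set $T\subseteq[d]$ of size $K$. For $j\in T$ we set $A_{j,t}=\varphi(U_{j,t})$, where the $U_{j,t}\in[m]$ are independent and uniform. The other lists are drawn as under $\mathbb Q$.
\end{definition}

Viewed as a bipartite graph with left degree $k$, a planted instance has $K$ left vertices with at most $m$ neighbors in total.

\begin{conjecture}\label{conj}
For all $c\in(0,1)$ and $b\ge1$ there is a constant $b'$ with the following property. Let $m\to\infty$ with
\begin{equation}\label{eq:regime}
k^2\le m^{1-c},\qquad K\le m^b,\qquad m\le n\le m^b,\qquad m^{b'}\le d\le m^{O(1)} .
\end{equation}
Then every randomized $\mathrm{poly}(d)$-time test has advantage $o(1)$ in distinguishing $\mathbb P$ from $\mathbb Q$.
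\end{conjecture}

The assumptions in \cite{abw2010,cdm2017} concern small $k$. We need $k$ polynomial in $m$, and we do not know a reduction from those assumptions or from planted clique. We can, however, prove the conjecture for a broad class of statistics.

\begin{theorem}\label{thm:lowdeg}
For all $c\in(0,1)$ and $b\ge1$ there is a constant $b'$ such that the following holds in the regime (\ref{eq:regime}). There is a law $\mathbb P'$, at total variation distance $O(1/m)$ from $\mathbb P$, such that
\[
|\E_{\mathbb P'}f-\E_{\mathbb Q}f|\le O(m^{-1/2})\sqrt{\Var_{\mathbb Q}f}
\]
for every $f$ that is a sum of arbitrary functions of at most $m^{c/4}$ lists each.
\end{theorem}

This class contains all polynomials of degree at most $m^{c/4}$ in the adjacency matrix. In particular it contains counts of small subgraphs and the usual polynomial approximations of spectral statistics. We can now state the lower bound.

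\begin{theorem}\label{thm:lower}
Fix $p>1$ and $c\in(0,1)$, and let $s\to\infty$. Let $\rho,\epsilon\ge s^{-O(1)}$ and $0\le\delta\le\exp(-s^{\Omega(1)})$. Put
\[
m=\Big\lfloor\sqrt{\tfrac{s}{4\rho}}\Big\rfloor\ \text{ for $\rho$-zCDP},\qquad m=\Big\lfloor\frac{s_\delta}{2\epsilon}\Big\rfloor\ \text{ for $(\epsilon,\delta)$-DP},
\]
and let $m\le n\le s^{O(1)}$. Assume Conjecture \ref{conj}. Then there are a constant $c_p>0$ and a dimension $d=s^{O(1)}$ for which no polynomial-time estimator with this privacy guarantee achieves
\[
\|\theta-\mu\|_2^2\le c_p\,s\Big(\frac{m^{(1-c)/2}}{n}\Big)^{2-2/p}
\]
with probability $\frac23$ for every product distribution with an $s$-sparse mean $\mu$ and $\max_j\E|x_j|^p\le1$.
\end{theorem}

Recall that $\Omega(s/n)$ is a lower bound for Gaussian data even without privacy. Combining this with Corollary \ref{cor:upper} and Theorem \ref{thm:lower} gives the following.

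\begin{corollary}\label{cor:tight}
Assume Conjecture \ref{conj}. Fix $\rho$ and $\epsilon$, and let $n\le s^{O(1)}$ be as large as (\ref{eq:rate}) requires. Then for no $c>0$ can the rate $\mathcal R(s,n)$ be improved by a factor $s^{c}$ in polynomial time for all $d=s^{O(1)}$. This holds under $\rho$-zCDP for every $p>1$, and under $(\epsilon,\delta)$-DP for $1<p\le2$ and $0\le\delta\le\exp(-s^{\Omega(1)})$.
\end{corollary}

\begin{remark}
Under zCDP, the number of samples needed for constant error is about $s^{\max\{1,\frac14+\frac p{2p-2}\}}$ in polynomial time. By Theorem \ref{thm:stat}, about $s^{\max\{1,\frac p{2p-2}\}}$ samples suffice without a time limit. The two exponents differ exactly when $p<3$. For $p\ge3$ and $n\ge s$ we have $\mathcal R(s,n)\le2s/n$, so there is no gap at any such sample size. For $p\le2$, in contrast, the ratio of the two rates does not shrink as $n$ grows. Mean estimation is the case $\ell(w,x)=-\langle w,x\rangle$, $\beta=1$ of Assumption \ref{ass:sco}. Hence the lower bounds also apply to Theorem \ref{thm:sco} once $\mathcal R(s^*,n)\le1$.
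\end{remark}

\section{Conclusion}

In this paper we studied private sparse estimation with heavy-tailed data under a polynomial time limit. For coordinates with independent tails and finite variance, we gave an algorithm that loses a factor of $s^{1/4}$ under zCDP, $\sqrt s$ under pure DP, and $\sqrt{\min\{s,\log(1/\delta)\}}$ under approximate DP, relative to the statistical optimum. We showed that these losses are necessary if planted non-expanding sets are hard to detect. Under zCDP they vanish once the data have three moments.

Several questions remain open. First, our lower bounds are conditional, and it would be valuable to derive Conjecture \ref{conj} from an older assumption. Second, our bounds match in $s$ and $n$ but not in $\epsilon$ and $\rho$. For $p=2$ they differ by $\sqrt{1/\epsilon}$ under $(\epsilon,\delta)$-DP. Third, the lower bounds apply to the whole class of distributions with bounded covariance, while the upper bounds use independent tails. We do not know whether dependent tails make the computational gap larger.

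\appendix
\section{Omitted Proofs}

\subsection{Proofs of the Upper Bounds}

\begin{proof}[{\bf Proof of Theorem \ref{thm:stat}}]
Split the data into $B=\lceil CsH/\epsilon\rceil$ blocks of size $b=\lfloor n/B\rfloor\ge1$. If $p<2$, first clip all entries at $\tau=(sb)^{1/p}$. The clipped coordinates are independent, with variance at most $\tau^{2-p}$ and bias at most $\tau^{1-p}$. If $p\ge2$, do not clip. Put $r=5\sqrt s\,(sb)^{-(1-1/\bar p)}$. In both cases, Chebyshev's inequality shows that each block mean $\bar x$ satisfies $\Pr(|\langle u,\bar x-\mu\rangle|>r)\le\frac1{10}$ for each $2s$-sparse unit vector $u$.

Let $\mathcal U$ be a union of $\frac12$-nets of the unit spheres of all coordinate subspaces of dimension at most $2s$, with $\log|\mathcal U|=O(sH)$. By Hoeffding's inequality and a union bound, with probability at least $1-\zeta/2$, for every $u\in\mathcal U$ at most $B/5$ blocks have $|\langle u,\bar x-\mu\rangle|>r$.

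Let $\Theta$ be the set of $s$-sparse vectors in $[-1,1]^d$ whose entries are multiples of $1/n$, so that $\log|\Theta|=O(sH)$. Give $\theta\in\Theta$ the score
\[
\max_{u\in\mathcal U}\#\{\text{blocks with }|\langle u,\bar x-\theta\rangle|>2r\},
\]
which has sensitivity $1$. The point of $\Theta$ nearest to $\mu$ is within $\sqrt s/n\le r$ of it, so its score is at most $B/5$. If $\|\theta-\mu\|_2>6r$, then some $u\in\mathcal U$ has $\langle u,\theta-\mu\rangle>3r$, so the score of $\theta$ is at least $4B/5$. Sample $\theta$ with probability proportional to $\exp(-\frac\epsilon2\,\mathrm{score})$. This is $\epsilon$-DP, and it returns a point with $\|\theta-\mu\|_2>6r$ with probability at most $|\Theta|e^{-3\epsilon B/10}\le\zeta/2$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:privacy}}]
The running time is clear. There are $t_0+1\le2H$ rounds, so there are enough parts. By Lemma \ref{lem:facts}(d), it suffices to prove that Algorithm \ref{alg:gate} is private. We begin with two deterministic properties of $\Phi$.

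\begin{lemma}\label{lem:Phi}
Let $Y$ be a multiset of vectors in $[-\frac1k,\frac1k]^d$, and let $Y'$ be $Y$ with one more such vector $y$. Put $h_j=\soft(S_j(Y'))-\soft(S_j(Y))$. Then:
\begin{enumerate}
\item[(a)] $\Phi(Y)\le\Phi(Y')+1$.
\item[(b)] If $\Phi(Y')<\Gamma$, then $\sum_jc(h_j)<1$.
\end{enumerate}
\end{lemma}
\begin{proof}[{\bf Proof of Lemma \ref{lem:Phi}}]
(a) Every choice that is feasible in (\ref{eq:Phi}) for $Y$ is feasible for $Y'$. Its objective changes by $\langle u,y\rangle+\frac14y^TVy\ge\langle u,y\rangle+\frac14\langle u,y\rangle^2\ge-1$. If $Y$ is empty, the claim follows from $\Phi(Y')\ge0$.

(b) Let $I=\{j:|S_j(Y')|\ge3\}$ and $\omega=\sum_{j\in I}c(y_j)$. For $j\notin I$, both sums lie in $[-4,4]$, so $h_j=0$. Also $|h_j|\le|y_j|$ for every $j$. Hence $\sum_jc(h_j)\le\omega$. Now take
\[
a_j=\frac{\Gamma c(y_j)\mathbf 1\{j\in I\}}{\max\{1,\omega\}},\qquad u_j=\mathrm{sign}(S_j(Y'))\,a_j,\qquad V=uu^T .
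\]
Then $\|a\|_1=\Gamma\min\{1,\omega\}$, $\tr V=\sum_ja_j^2\le\Gamma c(\frac1k)\|a\|_1$, and $\|V\|_1=\|a\|_1^2\le\Gamma\|a\|_1$. So $(u,a,V)\in\mathcal K(y)$, and $\Phi(Y')\ge3\|a\|_1-2\|a\|_1=\Gamma\min\{1,\omega\}$. Thus $\Phi(Y')<\Gamma$ forces $\omega<1$.
\end{proof}

\noindent\textbf{Adding one kept record.} Let $\nu_Y$ be the law of $z$ in step 3, and write $g_Y=g(\Phi(Y))$. In the $(\epsilon,\delta)$-DP case let $l=L$ and $t=3$. In the zCDP case let $l\in[1,M]$ be arbitrary and $t=5q\sqrt l$. In both cases $l\le g(\Gamma)$. We claim that for all $E\subseteq\cZ$,
\begin{equation}\label{eq:onesided}
e^{-g_{Y'}}\nu_{Y'}(E)\le e^te^{-g_Y}\nu_Y(E)+e^{-l}.
\end{equation}
This is trivial if $g_{Y'}\ge l$. Otherwise $\Phi(Y')<\Gamma$, and Lemma \ref{lem:Phi}(b) gives $\sum_jc(h_j)<1$. We apply Lemma \ref{lem:facts}(a,b) to $\tilde z$, of which $z$ is a function.

In the $(\epsilon,\delta)$-DP case take $\lambda=L\ge1$. The divergence is at most $\sum_jc(h_j)<1$, so $\nu_{Y'}(E)\le e^2\nu_Y(E)+e^{-l}$. Lemma \ref{lem:Phi}(a) gives $g_Y\le g_{Y'}+1$, and (\ref{eq:onesided}) follows.

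In the zCDP case we have $\|h\|_2^2<q^2$. Take $\lambda=\sqrt l/q$. Then $\frac{1+\lambda}2q^2+\frac l\lambda\le2q\sqrt l$, so $\nu_{Y'}(E)\le e^{2q\sqrt l}\nu_Y(E)+e^{-l}$. Lemma \ref{lem:Phi}(a) gives $\sqrt{g_Y}\le\sqrt{g_{Y'}}+q$. Since $g_{Y'}<l$, we get $g_Y\le g_{Y'}+3q\sqrt l$, and again (\ref{eq:onesided}) follows.

Let $P_Y$ be the law of the output given $Y$. For $E\subseteq\cZ$ we have $P_Y(E)=\frac14(e^{-g_Y}\nu_Y(E)+|E|e^{-M})$. Also $P_Y(\bot)\ge\frac12$, so $P_{Y'}(\bot)\le2P_Y(\bot)$. Therefore, for all $E\subseteq\cZ\cup\{\bot\}$,
\begin{equation}\label{eq:onesided2}
P_{Y'}(E)\le\max\{2,e^t\}P_Y(E)+e^{-l}.
\end{equation}
When $l=M$, the additive term can be dropped. Indeed, (\ref{eq:onesided}) for a single point $z$ gives
\[
P_{Y'}(z)\le\tfrac14\big(e^te^{-g_Y}\nu_Y(z)+2e^{-M}\big)\le\max\{2,e^t\}P_Y(z).
\]
In particular, in the zCDP case (\ref{eq:onesided2}) holds with $t=5q\sqrt l$ for every $l\ge1$.

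\smallskip\noindent\textbf{Subsampling.} Let $P,P'$ be the output laws on two datasets that differ in record $i$. Let $P_0$ be the output law given that record $i$ is not kept. It is the same for both datasets, so $P'\ge(1-q)P_0$. Averaging (\ref{eq:onesided2}) over the choice of the other kept records gives
\begin{equation}\label{eq:twosided}
P(E)\le\big(1-q+q\max\{2,e^t\}\big)P_0(E)+qe^{-l}\le\Big(1+\frac{q\max\{2,e^t\}}{1-q}\Big)P'(E)+qe^{-l},
\end{equation}
again without the additive term if $l=M$.

In the $(\epsilon,\delta)$-DP case, $qe^3/(1-q)\le\epsilon$. Either $L=M$ and there is no additive term, or $e^{-L}=\delta$. This proves $(\epsilon,\delta)$-DP.

\smallskip\noindent\textbf{Concentrated privacy.} In the zCDP case $q\le\frac12$, so (\ref{eq:twosided}) gives $P(E)\le e^{9q\sqrt l}P'(E)+qe^{-l}$ for all $l\ge1$. Both laws have full support on $\cZ\cup\{\bot\}$. Let $\Lambda=\log(P/P')$, and take $E=\{\Lambda>10q\sqrt l\}$. Then $P'(E)\le e^{-10q\sqrt l}P(E)$, so $(1-e^{-q})P(E)\le qe^{-l}$. Hence
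\[
P(\Lambda>10q\sqrt l)\le2e^{-l}\qquad\text{for all }l\ge1 .
\]
By symmetry, the same bound holds for $-\Lambda$ under $P'$. Integrating these Gaussian tails, we get an absolute constant $C_2$ such that for all $\lambda>0$,
\begin{equation}\label{eq:tails}
\E_P[\Lambda_+^2e^{\lambda\Lambda_+}]+\E_{P'}[(-\Lambda)_+^2]\le C_2q^2e^{C_2\lambda^2q^2}.
\end{equation}
Put $\psi(t)=e^{\lambda t}-1-\lambda(1-e^{-t})$. Since $\E_Pe^{-\Lambda}=1$, we have $\E_Pe^{\lambda\Lambda}=1+\E_P\psi(\Lambda)$. For $t\ge0$, comparing derivatives gives
\[
\psi(t)\le\tfrac12\lambda(1+\lambda)t^2e^{\lambda t},\qquad e^{-t}\psi(-t)\le\tfrac12\lambda(1+\lambda)t^2 .
\]
We use the first bound on $\{\Lambda\ge0\}$. On $\{\Lambda<0\}$ we change measure to $P'$ and use the second. With (\ref{eq:tails}) this yields
\[
\E_Pe^{\lambda\Lambda}\le1+C_2\lambda(1+\lambda)q^2e^{C_2\lambda^2q^2}\le\exp\big(2C_2\lambda(1+\lambda)q^2\big).
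\]
So the algorithm is $2C_2q^2$-zCDP, and $2C_2q^2\le\rho$ once $C_1^2\ge2C_2$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:utility}}]
Let $c_2=L$ in the $(\epsilon,\delta)$-DP case and $c_2=q^{-2}$ in the zCDP case, so that $c(t)\le c_2t^2$. We substitute the parameters and use $N\ge N_0$ and $L\le3sH$. In both cases, each of the four quantities
\begin{equation}\label{eq:small}
vH+\frac Hk,\qquad \Gamma c(\tfrac1k)\Big(v+\frac H{k^2}\Big),\qquad \Gamma\Big(\sqrt{\frac{vH}N}+\frac H{k^2}+\frac{H^2}N\Big),\qquad H\Big(\frac{sc_2v}N+Hc(\tfrac1k)\Big)
\end{equation}
is $O(1/C)$. So they are as small as we like. The main step is to show that typical data pass the test.

\begin{lemma}\label{lem:typical}
Suppose $\Delta\ge\Delta_0$, $\theta\in[-1,1]^d$, $\|\mu-\theta\|_\infty\le6H\Delta$, and $|\mu_j-\theta_j|\le\Delta$ for all $j\notin J$. Then in Algorithm \ref{alg:gate}, with probability $1-O(nd^2e^{-H})$,
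\[
\|S(Y)-(\mu-\theta)/\Delta\|_\infty\le\tfrac12\qquad\text{and}\qquad\Phi(Y)\le\Gamma/4 .
\]
\end{lemma}
\begin{proof}[{\bf Proof of Lemma \ref{lem:typical}}]
For a generic record write $y^\circ=\frac{x-\theta}{N\Delta}$ and $y=\clip_{1/k}(y^\circ)$. Put $e_j=\frac{\xi_j+1}{N\Delta}$ and $\bar e_j=\min\{e_j,\frac1k\}$. These variables are independent over $j$, with $|y_j^\circ|\le e_j$ and $|y_j|\le\bar e_j$. Since $\E(\xi_j+1)^p\le2^p$, condition (\ref{eq:Delta0}) gives
\begin{equation}\label{eq:bias}
N\,\E[e_j\mathbf 1\{e_j>1/k\}]\le Nk^{p-1}\E e_j^p\le(2/\Delta)^p(k/N)^{p-1}\le\tfrac14 .
\end{equation}
If $p\ge2$, then $N\E e_j^2\le4/(N\Delta^2)\le v$. If $p<2$, then $N\E\bar e_j^2\le Nk^{p-2}\E e_j^p\le\frac1{4k}\le v$. So in both cases $N\E\bar e_j^2\le v$. A sum over $Y$ is a sum of $n_0$ independent terms, and its mean is $N$ times the mean for one record.

\smallskip\noindent\emph{Coordinate sums.} By (\ref{eq:bias}), $|\E S_j-(\mu_j-\theta_j)/\Delta|\le\frac14$. By Lemma \ref{lem:bern} and (\ref{eq:small}), $|S_j-\E S_j|\le\sqrt{2vH}+2H/k\le\frac14$ for all $j$. This proves the first claim. It also shows that $|S_j|$ and $|\E S_j|$ are at most $7H$ for all $j$, and that $|S_j|\le\frac32$ for $j\notin J$.

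\smallskip\noindent\emph{Second moments.} Let $W=\sum_{y\in Y}yy^T$. Let $\Sigma=\Cov(x)/(N\Delta^2)$ if $p\ge2$, and $\Sigma=0$ otherwise. Then $0\preceq\Sigma\preceq vI$. Fix $j\ne l$. By independence, $N\E[y_j^2y_l^2]\le N\,\E\bar e_j^2\,\E\bar e_l^2\le v^2/N$. So Lemma \ref{lem:bern} gives
\[
|W_{jl}-\E W_{jl}|\le v\sqrt{2H/N}+2H/k^2 .
\]
If $p<2$, then $y_j$ and $y_l$ are independent, and $|\E W_{jl}|=|\E S_j||\E S_l|/N\le49H^2/N$. If $p\ge2$, then
\[
|N\E[y_j^\circ y_l^\circ]-\Sigma_{jl}|=\frac{|\mu_j-\theta_j||\mu_l-\theta_l|}{N\Delta^2}\le\frac{36H^2}N .
\]
In this case we also have $|y_jy_l-y_j^\circ y_l^\circ|\le e_je_l(\mathbf 1\{e_j>\frac1k\}+\mathbf 1\{e_l>\frac1k\})$. By independence, (\ref{eq:bias}) and $\E e_j,\E e_l\le\sqrt{v/N}$, clipping therefore changes $N\E[y^\circ_jy^\circ_l]$ by at most $\frac12\sqrt{v/N}$.

By (\ref{eq:small}), in both cases the off-diagonal part $W'$ of $W-\Sigma$ has all entries bounded by $1/\Gamma$ in absolute value. Lemma \ref{lem:bern} also gives $W_{jj}\le2v+2H/k^2$ for all $j$. Hence
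\[
W-W'=\Sigma+\diag(W-\Sigma)\preceq(3v+2H/k^2)I .
\]
Let $(u,a,V)$ be any triple that satisfies (\ref{eq:K}). Since $V\succeq0$, (\ref{eq:small}) gives
\begin{equation}\label{eq:quad}
\langle V,W\rangle\le(3v+2H/k^2)\tr V+\|V\|_1/\Gamma\le2\|a\|_1 .
\end{equation}

\smallskip\noindent\emph{Loads.} For one record, the variables $c(\bar e_j)$ with $j\in J$ are independent and lie in $[0,c(\frac1k)]$. Each has mean at most $c_2v/N$. By Lemma \ref{lem:bern}, (\ref{eq:small}) and a union bound over the records, every $y\in Y$ satisfies
\[
\sum_{j\in J}c(y_j)\le2sc_2v/N+2Hc(\tfrac1k)\le\frac1{28H}.
\]

Finally, take any $y\in Y$ and $(u,a,V)\in\mathcal K(y)$. By (\ref{eq:quad}), the objective in (\ref{eq:Phi}) is
\[
\langle u,S\rangle+\tfrac14\langle V,W\rangle-2\|a\|_1\le\sum_ja_j\big(|S_j|-\tfrac32\big)\le7H\sum_{j\in J}\Gamma c(y_j)\le\frac\Gamma4 .\qedhere
\]
\end{proof}

We now show by induction that the round with scale $\Delta$ starts with $\supp(\theta)\subseteq J$ and $\|\mu-\theta\|_\infty\le6H\Delta$. This holds in the first round, because $\|\mu\|_\infty\le1\le\Delta$. Since $\Delta\ge\Delta_*$, the induction hypothesis implies the hypotheses of Lemma \ref{lem:typical}.

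Consider one call in such a round. Except with probability $O(nd^2e^{-H})$, the conclusion of the lemma holds and all Laplace variables are at most $H$ in absolute value. Then $z_j=0$ for $j\notin J$ and $|z_j|\le8H$ for all $j$, so $z$ is not reset in step 3. Moreover,
\[
|z_j-(\mu_j-\theta_j)/\Delta|\le\tfrac12+4+2H\le3H\qquad\text{for all }j.
\]
Also $g(\Phi(Y))=0$, so the call returns $z$ with probability $\frac14$. It returns a uniform element with probability at most $e^{-H}$. On these events, all $4H$ calls return $\bot$ with probability at most $(3/4)^{4H}\le e^{-H}$.

So, outside these failure events, the round ends with $\supp(\theta)\subseteq J$ and $\|\mu-\theta\|_\infty\le3H\Delta$. Clipping to $[-1,1]^d$ does not increase the error. Since $3H\Delta=6H\cdot\frac\Delta2$, the induction continues, and the last round gives the theorem. The total failure probability is $O(H^2nd^2e^{-H})$, which is at most $\zeta$ when $C_0$ is large.
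\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:sco}}]
Privacy follows from Lemma \ref{lem:facts}(d). We prove $\|w^t-w^*\|_2\le r_t$ by induction. The case $t=0$ is assumed.

Since $\nabla\LD(w^*)=0$, we have $\|\nabla\LD(w^t)\|_2\le\gamma r_t$. In iteration $t$ we have $\sigma\Delta_*=\alpha r_t/(24H\sqrt{3s})$. So at most $s+(\gamma r_t/\sigma\Delta_*)^2\le s'$ coordinates of $\nabla\LD(w^t)-\beta w^t$ exceed $\sigma\Delta_*$ in absolute value. By Theorem \ref{thm:utility}, with probability at least $1-\zeta/T$,
\[
\|\sigma\theta^t+\beta w^t-\nabla\LD(w^t)\|_\infty\le3H\sigma\Delta_*=\frac{\alpha r_t}{8\sqrt{3s}} .
\]
Let $u=w^t-\frac1\gamma(\sigma\theta^t+\beta w^t)$ and $I=\supp(w^t)\cup\supp(w^{t+1})\cup\supp(w^*)$, so that $|I|\le3s$. On the coordinate subspace of $I$, the function $\LD$ is $\gamma$-smooth and $\alpha$-strongly convex, with minimizer $w^*$. So an exact gradient step of size $1/\gamma$ in this subspace multiplies the distance to $w^*$ by at most $\sqrt{1-1/\kappa}\le1-\frac1{2\kappa}$. Hence
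\[
\|(u-w^*)_I\|_2\le\Big(1-\frac1{2\kappa}+\frac1{8\kappa}\Big)r_t .
\]
Suppose a coordinate $j\in\supp(w^*)$ is discarded by the thresholding. Then at least $s-s^*$ kept coordinates lie outside $\supp(w^*)$, and each is at least $|u_j|$ in magnitude. So $u_j^2\le\|(u-w^*)_I\|_2^2/(s-s^*)$. There are at most $s^*$ such $j$, and $s-s^*\ge64\kappa^2s^*$. Therefore
\[
\|w^{t+1}-w^*\|_2\le\Big(1+\frac1{8\kappa}\Big)\Big(1-\frac3{8\kappa}\Big)r_t\le\Big(1-\frac1{4\kappa}\Big)r_t\le r_{t+1}.
\]
After $T$ steps, $\|w^T-w^*\|_2\le\max\{\frac1n,r_{\min}\}$. By smoothness, the excess risk is at most $\frac\gamma2(n^{-2}+r_{\min}^2)$. Substituting $r_{\min}$ and $\Delta_0$ gives the bound.
\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[{\bf Proof of Theorem \ref{thm:lowdeg}}]
Let $r=\lfloor m^{c/4}\rfloor$, $h=\lceil4(b+1)/c\rceil$ and $b'=2b+h(b+1)+1$. We generate $\mathbb P$ by drawing $K$ lists $U$ over $[m]$, and then placing them in $[d]$ by an independent uniform injection. Within a family of these lists, call an entry \emph{repeated} if another entry of the family has the same value. Let $\mathcal E$ be the event that, for every $a\le r$, every family of $a$ lists has at most $ha$ repeated entries.

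Suppose a given family of $a$ lists has more than $ha$ repeated entries. Then at least $t=\lceil ha/2\rceil$ of its $ak$ entries equal an earlier entry. This has probability at most
\[
(ak)^t(ak/m)^t\le m^{-ct/2}\le m^{-(b+1)a}.
\]
There are at most $K^a\le m^{ba}$ such families, so $\mathcal E$ fails with probability at most $\sum_{a\ge1}m^{-a}=O(1/m)$. Let $\mathbb P'$ be $\mathbb P$ conditioned on $\mathcal E$. Since $\mathcal E$ depends only on $U$, the function $\varphi$ and the injection remain uniform and independent under $\mathbb P'$.

Identify $[n]$ with $\mathbb Z_n$. The characters $\chi_\omega(A)=\exp(\frac{2\pi i}n\sum_{j,t}\omega_{j,t}A_{j,t})$, for $\omega\in\mathbb Z_n^{d\times k}$, form an orthonormal basis under $\mathbb Q$. The function $f$ is a combination of characters whose support meets at most $r$ lists. Let $\omega\ne0$ meet exactly $a\le r$ lists. Condition on $U$ and on the injection.
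\begin{itemize}
\item If one of the $a$ lists is not planted, the conditional mean of $\chi_\omega$ is zero.
\item Suppose all $a$ lists are planted and $\omega$ has more than $ha$ nonzero entries. By $\mathcal E$, one of these entries has a value of $U$ that occurs nowhere else in the $a$ lists. Averaging over $\varphi$ at this value again gives zero.
\end{itemize}
All $a$ lists are planted with probability at most $(K/d)^a$. So $|\E_{\mathbb P'}\chi_\omega|\le(K/d)^a$, and this mean vanishes unless $\omega$ has at most $ha$ nonzero entries. There are at most $d^a(akn)^{ha}$ such $\omega$, and $ak\le m$. Summing over all nonzero $\omega$ that meet at most $r$ lists, we get
\[
\sum_\omega|\E_{\mathbb P'}\chi_\omega|^2\le\sum_{a\ge1}\Big(\frac{K^2(mn)^h}{d}\Big)^a\le\sum_{a\ge1}m^{-a}=O(1/m).
\]
The theorem follows from the Cauchy--Schwarz inequality and Parseval's identity.
\end{proof}

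\begin{proof}[{\bf Proof of Theorem \ref{thm:lower}}]
Let $k=\lfloor m^{(1-c)/2}\rfloor$ and $K=15s$. The numbers $m$ and $s$ are polynomially related, so $K,n\le m^b$ for some constant $b$. Take $b'$ from Conjecture \ref{conj}, and let $d=\max\{\lceil m^{b'}\rceil,s^3\}$. Then (\ref{eq:regime}) holds. There is a constant $C_p$ such that a Poisson variable of mean $\eta\le1$ has $p$-th moment at most $C_p\eta$. Put
\[
B=\Big(\frac n{C_pk}\Big)^{1/p},\qquad a=\frac{Bk}{2n}=\frac1{2C_p^{1/p}}\Big(\frac kn\Big)^{1-1/p}.
\]
For a suitable $c_p$, the error bound in the theorem is at most $sa^2/20$. Suppose that a polynomial-time private estimator $\cA$ attains it. We use $\cA$ to distinguish $\mathbb P$ from $\mathbb Q$.

\smallskip\noindent\textbf{The test.} Given $A_1,\dots,A_d$, draw a uniform set $J\subseteq[d]$ of size $s$. For all $i\in[n]$ and $j\in[d]$, draw independent variables $X^+_{ij}\sim\mathrm{Poisson}(\frac k{2n})$ and $k_j\sim\mathrm{Poisson}(\frac k2)$. Let
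\[
X^-_{ij}=\mathbf 1\{j\notin J\}\cdot\#\{t\le\min\{k_j,k\}:A_{j,t}=i\},\qquad X_{ij}=B(X^+_{ij}-X^-_{ij}).
\]
Run $\cA$ on the $n$ rows of $X$. Let $\hat J(X)$ be the set of the $s$ largest coordinates of its output, with ties broken by index. Accept if $|\hat J(X)\cap J|\ge0.9s$.

\smallskip\noindent\textbf{The null case.} We have $\Pr(\max_jk_j>k)\le de^{-k/6}=o(1)$. If the lists were infinitely long and $k_j$ were not capped, the variables $X^-_{ij}$ with $j\notin J$ would be independent $\mathrm{Poisson}(\frac k{2n})$ variables. So, given $J$, the matrix $X$ is within total variation distance $o(1)$ of an i.i.d.\ sample from a product distribution. This distribution has mean $\mu=a\mathbf 1_J$ and satisfies $\E|x_j|^p\le B^pC_pk/n=1$. Therefore $\|\cA(X)-\mu\|_2^2\le sa^2/20$ with probability $\frac23-o(1)$.

Pair each $j\in J\setminus\hat J$ with a distinct $j'\in\hat J\setminus J$. The output $\theta$ has $\theta_{j'}\ge\theta_j$, so $(\theta_j-a)^2+\theta_{j'}^2\ge a^2/2$. Hence the error bound implies $|J\setminus\hat J|\le s/10$. The test accepts with probability at least $\frac23-o(1)$.

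\smallskip\noindent\textbf{The planted case.} The sets $J$ and $T$ are disjoint except with probability at most $sK/d=o(1)$. We condition on this event. Let $X^0$ be $X$ with the rows in $\varphi([m])$ replaced by zero. Then $X$ and $X^0$ differ in at most $m$ records.

For $j\in T$, all nonzero entries $X^-_{ij}$ lie in the replaced rows. For $j\in J$, there are no such entries. So each column of $X^0$ in $J\cup T$ equals $BX^+_{\cdot j}$ outside $\varphi([m])$ and is zero on $\varphi([m])$. Consequently, the law of $X^0$ given $(\varphi,J,T)$ depends on $(J,T)$ only through $J\cup T$. Thus, given $X^0$, $\varphi$ and $J\cup T$, the set $J$ is a uniform $s$-subset of a set of size $16s$. A union bound over the subsets of $\hat J(X^0)$ gives
\begin{equation}\label{eq:pack}
\Pr\big(|\hat J(X^0)\cap J|\ge0.9s\big)\le2^s\,16^{-0.9s}\le e^{-s}.
\end{equation}

Now fix $(X,X^0,J)$. Let $\pi$ and $\pi_0$ be the probabilities, over the coins of $\cA$, that $|\hat J\cap J|\ge0.9s$ on inputs $X$ and $X^0$ respectively. By (\ref{eq:pack}), $\E\pi_0\le e^{-s}$. We apply Lemma \ref{lem:facts}(c).

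Under $\rho$-zCDP, the Cauchy--Schwarz inequality gives $\pi\le(e^{2\rho m^2}\pi_0)^{1/2}\le e^{s/4}\sqrt{\pi_0}$. By Jensen's inequality, $\E\pi\le e^{-s/4}$.

Under $(\epsilon,\delta)$-DP, we have $\epsilon m\le\frac12\min\{s,\log\frac1\delta\}$. Hence
\[
\E\pi\le e^{\epsilon m}(e^{-s}+m\delta)\le e^{-s/2}+m\sqrt\delta=o(1).
\]

In both cases the test accepts with probability $o(1)$. So it runs in polynomial time and has advantage $\frac23-o(1)$, which contradicts Conjecture \ref{conj}.
\end{proof}

\end{document}
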